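# The Speed Limit of Dependent Iterated Sampling Importance Resampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dependent iterated sampling importance resampling (DISIR) is a Markov kernel, introduced for fitting variational auto-encoders, that draws $K$ importance samples along an autoregressive chain and resamples one of them. Here, we determine what these samples buy when the latent dimension $d$ is large. We consider smooth posteriors that satisfy a Poincaré inequality and whose divergence from the proposal grows linearly in $d$. The best expected squared jump of DISIR is then $(4+o(1))\,d/J$, where $J$ is the Fisher divergence from the proposal. This is about $3.02$ times the value for one tuned Metropolis step. The limit holds for every correlation strength and for every $K$ up to the exponentially large size at which plain importance sampling starts to work. We also show that the optimal correlation gives an effective sample size of about $0.97K^{1/3}$, and that replacing the correlations $\beta^{|j-k|}$ by $\beta^{|j-k|^\alpha}$ changes the constant $4$ to exactly $4/\alpha$.

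## 1 INTRODUCTION

Maximum likelihood training of a variational auto-encoder (VAE) requires expectations under the posterior of the latent variable. Ruiz et al. (2021) estimate them without bias from two coupled Markov chains. They start from iterated sampling importance resampling (ISIR; Andrieu et al., 2010), which pools the current state with $K-1$ fresh draws from the encoder and selects one member in proportion to its importance weight.

In high dimension the current state outweighs all the fresh draws, and ISIR stops moving. Ruiz et al. therefore introduce DISIR, whose pool is an autoregressive chain with correlation $\beta$ passing through the current state. They tune $\beta$ so that the effective sample size (ESS) of the pool is about $0.3K$.

Their quantitative guarantees come from the ISIR steps that they interleave with DISIR, and do not depend on $\beta$. This leaves a basic question open: *how much faster does DISIR become as the number of dependent samples grows?* We show that the gain is bounded by a small universal constant, which we compute.

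**Contributions.**

- We reduce high-dimensional DISIR to a one-dimensional change-point problem. The reduction needs no product structure, and it is uniform in $\beta$ and over an exponential range of $K$ (Proposition 1).
- We prove that the largest possible speed is exactly $4$, against $1.326$ for a Metropolis step, and that the range of $K$ is sharp. Rougher pools raise the limit to $4/\alpha$ (Proposition 3).
- We show that the limit survives interleaving ISIR steps and averaging over all the samples (Proposition 4).
- We find the optimal correlation strength. Its ESS grows as $K^{1/3}$, not as a fraction of $K$ (Proposition 5).

## 2 BACKGROUND

We work in the reparameterized space, where the proposal is $q=\mathcal N(0,I_d)$ and the posterior is $\mu(d\xi)=w(\xi)\,q(d\xi)$. We write $\varphi=\log w$ and
$$\mathrm{KL}=\mathbb E_\mu[\varphi],\qquad J=\mathbb E_\mu|\nabla\varphi|^2 .$$

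**The DISIR kernel.** Fix $\alpha\in(0,2]$. For $\beta\in[0,1)$, let $q_K$ be the centred Gaussian law of $\xi_{1:K}$ with $\mathrm{Cov}(\xi_j,\xi_k)=\beta^{|j-k|^\alpha}I_d$. One step of the kernel $P_\beta$ from $\xi$ is as follows.

1. Draw $\ell$ uniformly from $\{1,\dots,K\}$ and set $\xi_\ell=\xi$.
2. Draw the other samples from $q_K$ conditionally on $\xi_\ell$.
3. Draw $\ell^\star=k$ with probability $\widetilde w_k\propto w(\xi_k)$, and return $\xi'=\xi_{\ell^\star}$.

DISIR is the case $\alpha=1$, and ISIR is the case $\beta=0$. The number of weight evaluations is the same for all $\alpha$.

If $\xi\sim\mu$, then $(\ell,\xi_{1:K})$ has law $K^{-1}w(\xi_\ell)\,q_K(d\xi_{1:K})$. Given the pool, $\ell$ and $\ell^\star$ are therefore independent with law $\widetilde w$. Hence $P_\beta$ is a positive self-adjoint contraction on $L^2(\mu)$. We always take $\xi\sim\mu$, and we set
$$\mathrm{ESJD}=\mathbb E|\xi'-\xi|^2,\qquad \mathrm{ESS}=\Big(\sum_k\widetilde w_k^2\Big)^{-1}.$$

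**The high-dimensional regime.** We let $d\to\infty$ with a fixed constant $M\ge1$.

**Assumption 1** (The posterior is regular). The function $\varphi$ is smooth with $\|\nabla^2\varphi\|_{\rm op}\le M$, and $\mathrm{Var}_\mu f\le M\,\mathbb E_\mu|\nabla f|^2$ for all locally Lipschitz $f$.

**Assumption 2** (The mismatch grows linearly). We have $\mathrm{KL}\ge d/M$ and $J\le Md$.

Assumption 1 covers well-conditioned strongly log-concave posteriors. It requires neither log-concavity nor bounded weights. We call $K$ *admissible* if
$$2\le K\le\exp(\mathrm{KL}-d^{2/3}).$$
We call a unit vector $v$ *centred* if $\mathbb E_\mu[v\cdot\xi]=0$. If the encoder is Gaussian and has the correct mean, every unit vector is centred.

## 3 THE HIGH-DIMENSIONAL LIMIT OF DISIR

### 3.1 A Change-Point Problem

Let $B$ be a two-sided fractional Brownian motion with $B_0=0$ and $\mathbb E(B_s-B_u)^2=|s-u|^\alpha$, and let
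$$Y_s=B_s-\tfrac12|s|^\alpha .$$
For $\alpha=1$, $e^{Y}$ is the classical likelihood ratio process of a change point. Given a spacing $\delta>0$, draw $\ell$ uniformly and form the grid
$$\Lambda=\{(k-\ell)\delta:1\le k\le K\}.$$
Select $s^\star\in\Lambda$ with probability proportional to $e^{Y_s}$, and define the *speed* and the *holding probability*
$$S(K,\delta)=\mathbb E|s^\star|^\alpha,\qquad \rho(K,\delta)=\mathbb P(s^\star=0).$$
The spacing that corresponds to $\beta$ is
$$\delta=\big(2J\log(1/\beta)\big)^{1/\alpha}.\tag{1}$$
For $\beta=0$ we set $S=0$ and $\rho=1$.

**Proposition 1** (DISIR reduces to the change-point problem). *Let Assumptions 1 and 2 hold. As $d\to\infty$, uniformly over admissible $K$, $\beta\in[0,1)$ and centred $v$,*
$$\frac Jd\,\mathrm{ESJD}=S(K,\delta)+o(1),\qquad J\,\mathbb E\big(v\cdot(\xi'-\xi)\big)^2=S(K,\delta)+o(1),$$
$$\mathbb E[1/\mathrm{ESS}]=\mathbb P(\xi'=\xi)=\rho(K,\delta)+o(1).$$

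All proofs are in Appendix B.

### 3.2 Diffusion Limit

The quantity $S$ also governs the dynamics over many steps.

**Proposition 2** (The speed is that of a Langevin diffusion). *Let Assumptions 1 and 2 hold, and fix $K$ and $\delta$. Suppose that under $\mu$ the first coordinate is independent of the others, with a density $\mu_1$ that does not depend on $d$. Let $\mathcal Lf=f''+(\log\mu_1)'f'$. Then, for all $f\in L^2(\mu_1)$ and $t\ge0$,*
$$\big\|P_\beta^{\lfloor Jt\rfloor}f-e^{tS(K,\delta)\mathcal L/2}f\big\|_{L^2(\mu)}\to0 .$$

## 4 THE SPEED LIMIT AND OPTIMAL TUNING

### 4.1 The Speed Limit

Along the pool, the log-weight drifts downwards on both sides of the current state. Lengthening the pool thus adds samples that are rarely selected, while refining it adds near duplicates. Our main result gives the exact limit that results.

**Proposition 3** (The speed saturates at $4/\alpha$). *We have $\sup_{K,\delta}S(K,\delta)=4/\alpha$. Consequently, under Assumptions 1 and 2,*
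$$\sup_{K\ \mathrm{admissible}}\ \sup_{\beta\in[0,1)}\mathrm{ESJD}=\Big(\frac4\alpha+o(1)\Big)\frac dJ .\tag{2}$$
*The range of $K$ is sharp: if $K\ge\exp(\mathrm{KL}+d^{2/3})$ and $\beta=0$, then $\mathrm{ESJD}\ge cd$ for large $d$, where $c>0$ depends only on $M$.*

Since $J\ge2\,\mathrm{KL}$, the right side of Eq. 2 is bounded. The optimized ESJD therefore stays on a plateau over an exponential range of $K$, and leaves it only when independent samples already suffice.

For comparison, take a single autoregressive proposal with the Metropolis rule. By Lemma 2 below, its ESJD multiplied by $J/d$ converges to
$$\delta\,\mathbb E[1\wedge e^{Y_\delta}]=2\delta\,\Phi(-\sqrt\delta/2),$$
where $\alpha=1$ and $\Phi$ is the normal distribution function. This is the curve of Roberts et al. (1997), with maximum $1.326$. *One DISIR step with any admissible number of samples is thus worth at most $3.02$ tuned Metropolis steps.*

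The constant $4$ comes from the autoregressive form of the pool. For each $\alpha<1$, some fixed number of samples outperforms DISIR with any admissible number, once $d$ is large.

### 4.2 Estimates of Expectations

Ruiz et al. alternate ISIR and DISIR steps, and they estimate $\mathbb E_\mu f$ from the weighted averages $h_t=\sum_k\widetilde w_k f(\xi_k)$ over the successive DISIR pools. For the stationary version of this chain, let
$$\mathrm{AV}(f)=\lim_{T\to\infty}\frac1T\mathrm{Var}\sum_{t=1}^Th_t\in[0,\infty].$$

**Proposition 4** (Interleaving and averaging do not lift the limit). *Let Assumptions 1 and 2 hold, and let $f(\xi)=v\cdot\xi$. Uniformly over admissible $K$, $\beta\in[0,1)$ and centred $v$,*
$$\mathrm{AV}(f)\ge(\alpha-o(1))\,J\,(\mathrm{Var}_\mu f)^2 .$$

At least of order $d$ iterations are thus needed to match one independent posterior draw.

### 4.3 Choice of the Correlation Strength

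We now take $\alpha=1$ and optimize the limiting speed, so $d\to\infty$ first and $K\to\infty$ second.

**Proposition 5** (The optimal ESS grows as a cube root). *Let $\alpha=1$.*

*(a) If $\delta\to0$ and $K\delta\to\infty$, then*
$$4-S(K,\delta)\sim\frac{\delta^2}{18}+\frac{8\pi^2}{3K\delta},\qquad \rho(K,\delta)\sim\frac\delta6 .$$

*(b) If $\delta_K$ maximizes $S(K,\cdot)$, then, as $K\to\infty$,*
$$\delta_K\sim\Big(\frac{24\pi^2}K\Big)^{1/3},\qquad 4-S(K,\delta_K)\sim\frac16\Big(\frac{24\pi^2}K\Big)^{2/3},\qquad \frac1{\rho(K,\delta_K)}\sim\Big(\frac{9K}{\pi^2}\Big)^{1/3}.$$

*(c) If instead the mean ESS of the weights $(e^{Y_s})_{s\in\Lambda}$ is kept above a fixed positive fraction of $K$, then $\limsup_{K\to\infty}S<4$.*

By Proposition 1, $1/\rho$ is the limiting harmonic mean of the ESS. Part (b) therefore gives a rule that needs no knowledge of $J$: *tune $\beta$ so that the harmonic mean of the ESS is $0.97K^{1/3}$.* The rule is asymptotic. For orientation, it gives $2.1$ at $K=10$ and $9.7$ at $K=1000$, where the target $0.3K$ is $3$ and $300$.

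## 5 RELATED WORK

Selection from a dependent pool goes back at least to Tjelmeland (2004), and DISIR builds on the autoregressive pools of Shestopaloff and Neal (2018). Convergence bounds for ISIR, alone or composed with a local kernel, are given by Andrieu et al. (2018) and Samsonov et al. (2022). The threshold $e^{\mathrm{KL}}$ for independent samples is due to Chatterjee and Diaconis (2018).

The closest limitation result is that of Pozza and Zanella (2024). For well-conditioned strongly log-concave targets and $K$ Gaussian random walk proposals, they bound the spectral gap by a multiple of $(\log K+\log d)^2/d$, and they observe logarithmic gains in simulations. Their bound covers every reversible selection rule, but it allows an unbounded gain. For the pools studied here, we show that the gain is bounded, find the exact constant, and find the $K$ at which the bound fails.

Optimal scaling was initiated by Roberts et al. (1997). Bédard et al. (2012) treat multiple-try schemes with a fixed number of proposals and product targets. Agrawal et al. (2023) treat Barker's rule, whose speed is our $S(2,\cdot)$ for $\alpha=1$. Pitt (2026) tunes a single autoregressive proposal when the mismatch stays bounded. Glatt-Holtz et al. (2026) and Carigi et al. (2026) study conditionally independent pools, including the limit of infinitely many proposals for a fixed target. We know of no earlier scaling analysis of DISIR.

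The process $e^Y$ is studied by Ibragimov and Has'minskii (1981), and by Novikov et al. (2014) in the fractional case. Our proof of Proposition 3 uses the identity of Guo et al. (2005) and two ideas of Wu and Verdú (2011, 2012): the minimum mean squared error is concave in the prior, and its low-noise limit measures a dimension. In our case the pool traces a curve of dimension $2/\alpha$.

The continuous-time constants for $\alpha=1$ follow easily from Dufresne (1990), and we do not claim them as new. The integration by parts behind Proposition 5 is a discrete counterpart of the transformations of Donati-Martin et al. (2001).

## 6 EXAMPLE

Consider probabilistic principal component analysis with a Gaussian encoder, the first test case of Ruiz et al. Here $\mu=\mathcal N(a,\Omega^{-1})$ for some $a$ and $\Omega$, and
$$J=|a|^2+\mathrm{tr}(\Omega+\Omega^{-1}-2I),\qquad \mathrm{KL}=\tfrac12\big(|a|^2+\mathrm{tr}\,\Omega^{-1}-d+\log\det\Omega\big).$$
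Both assumptions hold if $|a|^2=O(d)$, the eigenvalues of $\Omega$ stay in a compact subset of $(0,\infty)$, and a fixed fraction of them stay away from $1$. The gradient of the log joint density with respect to the intercept is affine in $\xi$. When $a=0$, Proposition 4 applies to each of its components after centring and scaling.

For instance, take $a=0$ and $\Omega=2I$. The weights are then bounded, as Ruiz et al. require, with $J=d/2$ and $\mathrm{KL}\approx0.0966\,d$. Independent posterior draws have ESJD equal to $d$. DISIR has ESJD at most $8+o(1)$ for every $\beta$ and every $K\le e^{0.096d}$.

## 7 DISCUSSION

We have shown that high-dimensional DISIR is worth at most about three Metropolis steps, and how to tune it to approach this limit. Any further gain from parallel weight evaluations requires a different kernel, and lowering $\alpha$ provides one.

Our results concern stationarity, so they do not describe burn-in or the meeting time of coupled chains. Assumption 1 also excludes non-smooth decoders and posteriors with increasingly separated modes. We leave these cases, and the best $\alpha$ for a given $K$, open.

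## A AUXILIARY LEMMAS

Assumptions 1 and 2 are in force, $d$ is large, and $p\ge2$ is arbitrary. Constants $c,C>0$ depend only on $M$, $\alpha$ and $p$. For a random vector, $\|\cdot\|_p$ is the $L^p$ norm of its length. We use three standard facts (see Bakry et al., 2014, for the first two).

- **(F1)** We have $\mathrm{KL}\le J/2$, so $J\asymp d$. If $\xi\sim\mu$ and $N\sim q$ are independent and $r\in[0,1]$, the law of $r\xi+\sqrt{1-r^2}N$ has relative entropy at most $r^2\,\mathrm{KL}$ with respect to $q$.
- **(F2)** The Poincaré inequality passes to products with the same constant. It implies $\|f-\mathbb Ef\|_p\le C\|\nabla f\|_p$, by applying it to $|f-\mathbb Ef|^{p/2}$ and inducting on $p$.
- **(F3)** (Kolmogorov.) If continuous processes on a unit interval satisfy $\|H_s-H_u\|_p\le C|s-u|^{\alpha/2}$ for all $p$, then their oscillations are bounded in every $L^p$. If they also vanish at a fixed point, they are tight.

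### A.1 Moments of the Posterior

Let $\mathcal A=\Delta-\xi\cdot\nabla$ be the Ornstein–Uhlenbeck generator.

**Lemma 1** (Moment bounds). *Under $\mu$:*

*(a) $\|\xi\|_p+\|\nabla\varphi\|_p+\|\varphi-\mathrm{KL}\|_p\le C\sqrt d$.*

*(b) $\big\||\nabla\varphi|^2-J\big\|_2+\big\|\mathcal A\varphi+|\nabla\varphi|^2\big\|_2\le C\sqrt d$.*

*(c) Every unit vector $v$ has $\mathrm{Var}(v\cdot\xi)\ge1/(1+M)$. If $v$ is centred, then $\|v\cdot\xi\|_p+\|v\cdot\nabla\varphi\|_2\le C$.*

*Proof.* Integration by parts gives $\mathbb E|\xi|^2=d+\mathbb E[\xi\cdot\nabla\varphi]\le d+\sqrt J\,\|\xi\|_2$, so $\|\xi\|_2\le C\sqrt d$. Applying (F2) to $|\xi|$, $|\nabla\varphi|$, $\varphi$, $|\nabla\varphi|^2$ and $v\cdot\xi$ in turn gives (a), the first bound in (b), and the bound on $\|v\cdot\xi\|_p$.

For a smooth compactly supported vector field $V$, two integrations by parts give Bochner's identity
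$$\mathbb E\big(\mathrm{div}\,V-V\cdot(\xi-\nabla\varphi)\big)^2=\mathbb E\,\mathrm{tr}\big((\nabla V)^2\big)+\mathbb E\,V^\top(I-\nabla^2\varphi)V .$$
By a cutoff and Fatou's lemma, the inequality "$\le$" holds for $V=\nabla\varphi$ and for $V=v$. The first choice bounds $\|\mathcal A\varphi+|\nabla\varphi|^2\|_2^2$ by $M^2d+(1+M)J$. The second gives $\|v\cdot(\xi-\nabla\varphi)\|_2^2\le1+M$, which bounds $\|v\cdot\nabla\varphi\|_2$. Finally, $\mathrm{Cov}\big(v\cdot\xi,\,v\cdot(\xi-\nabla\varphi)\big)=1$, and the Cauchy–Schwarz inequality gives the variance bound. ∎

### A.2 The Log-Weights Along the Pool

Let $r_s=\exp(-|s|^\alpha/2J)$ and
$$X_s=r_sX_0+Z_s,\qquad s\in\mathbb R .$$
Here $X_0\sim\mu$, and $Z$ is an independent continuous centred Gaussian process whose coordinates are independent with covariance $r_{s-u}-r_sr_u$. By Eq. 1, the pool is $(X_s)_{s\in\Lambda}$. The new state is $X_{s_d^\star}$, where $s_d^\star\in\Lambda$ is selected with probability proportional to $e^{G_s}$, and
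$$G_s=\varphi(X_s)-\varphi(X_0).$$
Let $\bar G=G-\mathbb EG$ and $\lambda(s)=|s|^\alpha\wedge d$, so that $1-r_s\asymp\lambda(s)/d$.

We treat two measures of displacement together. Either
$$Q_s=\sqrt{J/d}\,|X_s-X_0|\quad\text{and}\quad Q^\infty_s=|s|^{\alpha/2},$$
or, for a centred $v$ and an independent copy $B'$ of $B$,
$$Q_s=\sqrt J\,|v\cdot(X_s-X_0)|\quad\text{and}\quad Q^\infty_s=|B'_s| .$$

**Lemma 2** (The log-weights converge to $Y$).

*(a) For all $s,u$, we have $\|\bar G_s-\bar G_u\|_p+\|Q_s-Q_u\|_p\le C\sqrt{\lambda(s-u)}$ and $\mathbb EG_s\le-c\lambda(s)$.*

*(b) For each fixed $A$,*
$$\sup_{|s|\le A}\mathbb E\big|G_s-\nabla\varphi(X_0)\cdot Z_s+\tfrac12|s|^\alpha\big|\to0,\tag{3}$$
*and $(G,Q)$ converges in law to $(Y,Q^\infty)$ in $C([-A,A])^2$.*

*Proof.* (a) For fixed $s,u$, write $X_s$ and $X_u$ as linear combinations of $(X_0,N_1,N_2)\sim\mu\otimes q\otimes q$. The coefficient vectors $b_s,b_u\in\mathbb R^3$ have unit length, and
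$$|b_s-b_u|^2=2(1-r_{s-u})\le C\lambda(s-u)/d .$$
Lemma 1 then gives $\|X_s-X_u\|_p\le C\sqrt{\lambda(s-u)}$, the bound for $Q$, and $\|\nabla\varphi(X_s)\|_p\le C\sqrt d$. The gradient of $\varphi(X_s)-\varphi(X_u)$ with respect to $(X_0,N_1,N_2)$ has length at most
$$|b_s-b_u|\,|\nabla\varphi(X_s)|+M|X_s-X_u| ,$$
so (F2) gives the bound for $\bar G$. If $\mu_s$ is the law of $X_s$, then by (F1),
$$\mathbb E\varphi(X_s)=\mathrm{KL}(\mu_s\|q)-\mathrm{KL}(\mu_s\|\mu)\le r_s^2\,\mathrm{KL}.$$
Thus $\mathbb EG_s\le-(1-r_s^2)d/M\le-c\lambda(s)$.

(b) Let $t=|s|^\alpha/2J=O(1/d)$, and let $d\eta_u=-\eta_u\,du+\sqrt2\,dW_u$ with $\eta_0\sim\mu$. Then $(\eta_0,\eta_t)$ has the law of $(X_0,X_s)$. By Itô's formula, the variable in Eq. 3 has the law of
$$\sqrt2\int_0^t\big(\nabla\varphi(\eta_u)-e^{u-t}\nabla\varphi(\eta_0)\big)\cdot dW_u+\int_0^t\big(\mathcal A\varphi(\eta_u)+J\big)\,du .$$
The first integrand has $L^2$ norm at most $M\|\eta_u-\eta_0\|_2+t\sqrt J=O(1)$. So the first integral is $O(d^{-1/2})$ in $L^2$.

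For the second integral, note that $\mathcal Aw=w(\mathcal A\varphi+|\nabla\varphi|^2)$. For $g\in C_c^\infty$, the symmetry of $\mathcal A$ under $q$ and Lemma 1(b) give
$$|\mathbb Eg(\eta_u)-\mathbb Eg(\eta_0)|=\Big|\int_0^u\!\!\int(e^{r\mathcal A}g)\,\mathcal Aw\,dq\,dr\Big|\le Cu\sqrt d\,\|g\|_\infty .$$
Hence, for $u\le t$, the law of $\eta_u$ is within $O(d^{-1/2})$ of $\mu$ in total variation. With Lemma 1(b) and Chebyshev's inequality, this yields
$$\mathbb P\big(|\mathcal A\varphi(\eta_u)+J|>d^{3/4}\big)=O(d^{-1/2}).$$
Also $\|\mathcal A\varphi(\eta_u)\|_2=O(d)$, since $|\mathcal A\varphi|\le Md+|\xi||\nabla\varphi|$. Therefore $\mathbb E|\mathcal A\varphi(\eta_u)+J|=O(d^{3/4})$, and the second integral is $O(d^{-1/4})$ in $L^1$. This proves Eq. 3.

Given $X_0$, the process $(\nabla\varphi(X_0)\cdot Z_s,\sqrt J\,v\cdot Z_s)$ is centred Gaussian. Its covariance is $J(r_{s-u}-r_sr_u)$ times the Gram matrix of $(\nabla\varphi(X_0)/\sqrt J,\,v)$. The scalar factor tends to $\mathbb E[B_sB_u]$, and the Gram matrix tends to the identity in probability by Lemma 1. Moreover, $(J/d)|Z_s|^2\to|s|^\alpha$ in probability, and the term $(r_s-1)X_0$ changes $Q_s$ by $O(d^{-1/2})$ in $L^2$.

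The finite-dimensional laws thus converge. Tightness follows from (a), (F3) and the uniform convergence of $\mathbb EG_s$ implied by Eq. 3. ∎

### A.3 The Selected Sample

For an integer $A\ge1$, let $\Psi_A(G,Q)$ be the average of $Q_s^2$ over $s\in\Lambda\cap(-A,A)$ with weights proportional to $e^{G_s}$. Let $n_d=\lceil(2Jd)^{1/\alpha}\rceil$.

**Lemma 3** (Distant samples are not selected). *Uniformly over admissible $K$ and $\beta\in(0,1)$,*
$$\mathbb P(n\le|s_d^\star|<n+1)\le Cn^{-p}\quad(1\le n<n_d),\qquad \mathbb P(|s_d^\star|\ge n_d)\le Cd^{-p},\tag{4}$$
*and, for fixed $A$,*
$$\big|\mathbb EQ_{s_d^\star}^2-\mathbb E\Psi_A(G,Q)\big|\le C/A+o(1).\tag{5}$$
*For $\beta=0$ and admissible $K$, we have $\mathbb P(\xi'\neq\xi)\le Cd^{-p}$.*

*In the limit model, the first bound of Eq. 4 holds for all $n\ge1$, and Eq. 5 holds without the $o(1)$ term. Both are uniform over all sets $\Lambda$ of consecutive multiples of any $\delta$ that contain $0$.*

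*Proof.* If $\Lambda$ meets $[n,n+1)$ with $n\ge1$, then it has exactly $\lceil1/\delta\rceil$ points in $[0,1)$ and at most that many in $[n,n+1)$. Hence
$$\mathbb P\big(s_d^\star\in[n,n+1)\,\big|\,X,\ell\big)\le1\wedge\exp\Big(\sup_{[n,n+1]}G-\inf_{[0,1]}G\Big).$$
By Lemma 2 and (F3), the exponent is at most $-c\lambda(n)+R_n$, where $\|R_n\|_p\le C\sqrt{\lambda(n)}$. By Markov's inequality, the probability is at most $e^{-c\lambda(n)/2}+C\lambda(n)^{-p/2}$. For $n<n_d$ we have $\lambda(n)\ge cn^{\alpha/2}$. Since $p$ is arbitrary and the negative side is symmetric, the first bound follows.

For $|s|\ge n_d$ we have $r=r_s\le e^{-d}$. Given $X_0=x$, the density of $X_s$ at $y$ relative to $q$ is
$$(1-r^2)^{-d/2}\exp\frac{2r\,x\cdot y-r^2(|x|^2+|y|^2)}{2(1-r^2)},$$
which is at most $2$ when $|x|,|y|\le d$. Let
$$E=\{x:|x|\le d,\ \varphi(x)\ge\mathrm{KL}-d^{2/3}/2\}.$$
By Lemma 1(a), $\mu(E^c)\le Cd^{-p}$. Both $X_0$ and the selected sample have law $\mu$, and $X_s$ is selected with probability at most $w(X_s)/w(X_0)$. Since $\int w\,dq=1$,
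$$\mathbb P(|s_d^\star|\ge n_d)\le2\mu(E^c)+2Ke^{-\mathrm{KL}+d^{2/3}/2}\le Cd^{-p}.$$
The same argument with $r=0$ covers $\beta=0$.

The left side of Eq. 5 is at most
$$\mathbb E\Big[\Big(Q_{s_d^\star}^2+\sup_{|s|\le A}Q_s^2\Big)\mathbf 1\{|s_d^\star|\ge A\}\Big].$$
By Lemma 2(a) and (F3), $\|\sup_{n\le|s|\le n+1}Q_s\|_4\le C(n+1)^{\alpha/2}$. By stationarity and Lemma 1, $\|Q_{s_d^\star}\|_4\le C\sqrt d$. Splitting over the events in Eq. 4 and applying Cauchy–Schwarz with large $p$ gives Eq. 5.

For the limit model, repeat the first and last steps with $\lambda(s)=|s|^\alpha$ and $n_d=\infty$. ∎

We also need a pathwise bound. Let $\Theta=\sup_s(|B_s|-|s|^\alpha/4)$. This variable is integrable, because $\|\sup_{n\le|s|\le n+1}|B_s|\|_p\le C(n+1)^{\alpha/2}$ for all $p$. By definition,
$$e^{-\Theta-3|s|^\alpha/4}\le e^{Y_s}\le e^{\Theta-|s|^\alpha/4}.\tag{6}$$
Thus the Riemann sums of $e^{Y_s}$ and $|s|^\alpha e^{Y_s}$ converge almost surely when the grid is extended or refined. Their ratio is bounded in $L^2$ by Lemma 3, so its expectation converges too.

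## B PROOFS OF PROPOSITIONS

### B.1 Proof of Proposition 1

The identity $\mathbb E[1/\mathrm{ESS}]=\mathbb P(\xi'=\xi)$ holds because $\ell$ and $\ell^\star$ are conditionally independent with law $\widetilde w$. The case $\beta=0$ follows from Lemmas 1 and 3 and Cauchy–Schwarz.

Otherwise, take any sequence of admissible $K$, $\beta\in(0,1)$ and centred $v$, and fix $A$. By Lemma 2 and Skorokhod's representation, we may assume that $(G,Q)\to(Y,Q^\infty)$ uniformly on $[-A,A]$ almost surely. For every grid,
$$|\Psi_A(G,Q)-\Psi_A(Y,Q^\infty)|\le\|Q^2-(Q^\infty)^2\|_\infty+\|Q^\infty\|_\infty^2\big(e^{2\|G-Y\|_\infty}-1\big).$$
The right side tends to zero and does not involve the grid. The left side is bounded in $L^2$, so its expectation tends to zero.

Now apply Eq. 5 to both models and let $A\to\infty$. Since $\mathbb E(Q^\infty_{s^\star})^2=S(K,\delta)$ for both choices of $Q^\infty$, the first two claims follow. Replacing $Q_s^2$ and $(Q_s^\infty)^2$ by $\mathbf 1\{s=0\}$ gives the third. ∎

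### B.2 Proof of Proposition 2

Take $f\in C_c^\infty(\mathbb R)$. Let $x$ and $x+\zeta_s$ be the first coordinates of $X_0$ and $X_s$, and let $\varphi_1$ be the log-weight of $\mu_1$. Let $(a_s)_{s\in\Lambda}$ be the normalized weights computed from the other coordinates. Given $\ell$, they are independent of $(x,\zeta)$.

We have $\|\zeta_s\|_p=O(d^{-1/2})$. Taylor expansion of $f$ and of the selection probabilities shows that, up to $O(d^{-3/2})$ in $L^2$, $P_\beta f-f$ is the conditional expectation given $X_0$ of
$$\sum_sa_s\big(f'(x)\zeta_s+\tfrac12f''(x)\zeta_s^2\big)+\tfrac12\varphi_1'(x)f'(x)\sum_{s,u}a_sa_u(\zeta_s-\zeta_u)^2 .$$
Inserting the Gaussian moments of $\zeta$ gives, in $L^2(\mu)$,
$$2J(P_\beta f-f)=(f''-xf')\,\mathbb E\Big[\sum_sa_s|s|^\alpha\Big|X_0\Big]+\varphi_1'f'\,\mathbb E\Big[\sum_{s,u}a_sa_u|s-u|^\alpha\Big|X_0\Big]+o(1).$$

The first coordinate contributes $o(1)$ to $G$ in probability. By the proof of Lemma 2(b), both bounded conditional expectations thus converge in probability to their values in the limit model. Both values equal $S$. Indeed, in the Bayesian description of Section B.3, two independent posterior draws have the same joint law as the truth and one posterior draw.

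Hence $J(P_\beta f-f)\to\frac S2\mathcal Lf$ for $f\in C_c^\infty$, which is a core for $\mathcal L$ in $L^2(\mu_1)$. For contractions, convergence of the rescaled generators on a core implies convergence of the iterates to the limiting semigroup (Ethier and Kurtz, 1986, Theorem 1.6.5). ∎

### B.3 Proof of Proposition 3

**A Gaussian channel.** Choose vectors $V(s)$ in a Hilbert space with $|V(s)-V(u)|^2=|s-u|^\alpha$, for example $V(s)=B_s\in L^2$. Let $\vartheta$ have a finitely supported law $\nu$. Observe $V(\vartheta)+N$, where $N$ is standard Gaussian on a finite-dimensional subspace containing the relevant vectors.

Given $\vartheta$, the log-likelihood ratio of $\vartheta+s$ to $\vartheta$ is
$$N\cdot\big(V(\vartheta+s)-V(\vartheta)\big)-\tfrac12|s|^\alpha ,$$
which has the law of $Y$ as a process in $s$. So if $\nu$ is uniform on $K$ points with spacing $\delta$, and $\vartheta^\star$ is a posterior draw, then
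$$S(K,\delta)=\mathbb E|V(\vartheta^\star)-V(\vartheta)|^2=2\,\mathrm{mmse}(\nu).$$
Here $\mathrm{mmse}(\nu)$ is the minimum mean squared error for estimating $V(\vartheta)$.

As a minimum of linear functions, $\mathrm{mmse}$ is concave in $\nu$. The uniform law on $nn'K$ points with spacing $\delta/n$ is a mixture of translates of the uniform law on $K$ points with spacing $\delta$. Therefore
$$S(K,\delta)\le S(nn'K,\delta/n)\qquad\text{for all integers }n,n'\ge1.\tag{7}$$

By the remark after Eq. 6, $S(K,\delta)$ converges as $K\to\infty$ to its value $S(\infty,\delta)$ on the grid $\delta\mathbb Z$, and
$$\lim_{\delta\to0}S(\infty,\delta)=S_*:=\mathbb E\,\frac{\int|s|^\alpha e^{Y_s}ds}{\int e^{Y_s}ds}.$$
Letting $n'\to\infty$ and then $n\to\infty$ in Eq. 7 shows that $\sup S=S_*$.

**The value of $S_*$.** For a square-integrable random vector $V$ and independent standard Gaussian $N$, Guo et al. (2005) prove
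$$\frac d{d\gamma}I(V;\sqrt\gamma V+N)=\frac12\,\mathbb E\big|V-\mathbb E[V\mid\sqrt\gamma V+N]\big|^2 .$$
Take $V=V(\ell)$ and $\gamma=\delta^\alpha$. The right side is $S(K,\delta)/4\gamma$. The mutual information is $\log K-H(K,\delta)$, where
$$H(K,\delta)=\mathbb E\log\sum_{s\in\Lambda}e^{Y_s}.$$
Hence, for $\delta<1$,
$$\int_\delta^1S(K,u)\frac{du}u=\frac4\alpha\big(H(K,\delta)-H(K,1)\big).$$
We may let $K\to\infty$ by dominated convergence, using $S\le S_*<\infty$ and Eq. 6. Eq. 6 also gives $H(\infty,\delta)=\log(1/\delta)+O(1)$ for $\delta\le1$. Dividing by $\log(1/\delta)$ and letting $\delta\to0$ yields $S_*=4/\alpha$.

Every fixed $K\ge2$ is eventually admissible, so Eq. 2 follows from Proposition 1.

**Sharpness.** For $n=e^{\mathrm{KL}+t}$ independent draws from $q$ with $t\ge0$, Theorem 1.1 of Chatterjee and Diaconis (2018) gives
$$\mathbb E\Big|\frac1n\sum_{k=1}^nw(\xi_k)-1\Big|\le e^{-t/4}+2\mu(\varphi>\mathrm{KL}+t/2)^{1/2}.$$
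Let $K\ge\exp(\mathrm{KL}+d^{2/3})$. By Lemma 1(a), the fresh weights sum to $(1+o(1))K$ and $w(\xi)=o(K)$, both in probability. With probability tending to one, $\xi'$ thus coincides with a point resampled from the fresh draws alone, which is independent of $\xi$.

For every $y$, Lemma 1(c) gives $\mathbb E|\xi-y|^2\ge d/(1+M)$, while $\mathrm{Var}|\xi-y|\le M$. Hence $|\xi'-\xi|^2\ge cd$ with probability tending to one. ∎

### B.4 Proof of Proposition 4

Write $P=P_\beta$, and let $P_0$ be the ISIR kernel. The conditional mean of $h_t$ given the state entering its DISIR step is $Pf$ evaluated at that state. By exchangeability of $\ell$ and $\ell^\star$, the same is true for the state leaving it. Therefore $\mathrm{Var}\,h_0=\langle f,Pf\rangle$ and, for $n\ge1$,
$$\mathrm{Cov}(h_0,h_n)=\langle Pf,P_0(PP_0)^{n-1}Pf\rangle .$$
With $g=P^{1/2}f$ and $R=P^{1/2}P_0P^{1/2}$, these covariances equal $\langle g,R^ng\rangle$ for all $n\ge0$.

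The operator $R$ is a positive self-adjoint contraction. The spectral theorem and Jensen's inequality for $x\mapsto(1+x)/(1-x)$ give
$$\mathrm{AV}(f)\ge\frac{2\|g\|^4}{\langle g,(I-R)g\rangle}-\|g\|^2 .\tag{8}$$

By Propositions 1 and 3,
$$\langle f,(I-P)f\rangle=\tfrac12\mathbb E\big(f(\xi')-f(\xi)\big)^2\le\frac{2/\alpha+o(1)}J .$$
In particular, $\|g\|^2=\mathrm{Var}_\mu f-O(1/d)$. Next,
$$\langle g,(I-R)g\rangle=\langle f,P(I-P)f\rangle+\langle Pf,(I-P_0)Pf\rangle .$$
The first term is at most $\langle f,(I-P)f\rangle$. The second is at most $2\|f\|_4^2\,\mathbb P(\text{ISIR moves})^{1/2}$, which is $o(1/d)$ by Lemma 3. Since $\mathrm{Var}_\mu f\asymp1$ by Lemma 1(c), substitution in Eq. 8 finishes the proof. ∎

### B.5 Proof of Proposition 5

**An exact identity.** Let $U_1,\dots,U_{K-1}$ be the increments of $Y$ along $\Lambda$. Given $\ell$, they are independent, with law $\mathcal N(\delta/2,\delta)$ for $k<\ell$ and $\mathcal N(-\delta/2,\delta)$ for $k\ge\ell$. Set
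$$T_j=\sum_{k<j}U_k,\qquad p_j=\frac{e^{T_j}}{\sum_ie^{T_i}},\qquad F_k=\sum_{j\le k}p_j,\qquad m=\sum_jj\,p_j .$$
The joint density of $(\ell,U)$ is proportional to $\exp(-|U|^2/2\delta+T_\ell-T_K/2)$. So $(p_j)$ is the posterior of $\ell$, and the marginal density $f_U$ satisfies
$$\partial_k\log f_U=-U_k/\delta+\tfrac12-F_k .$$

Consider the vector field $\mathcal V=\sum_{k<K}(p_k+p_{k+1})\partial_k$. We have $\mathcal VT_j=F_{j-1}+F_j-p_1$ and $\sum_jp_j(F_{j-1}+F_j)=1$. It follows that
$$\mathcal Vp_j=p_j(F_{j-1}+F_j-1),\qquad \mathcal VF_j=-F_j(1-F_j).$$
Since $m=K-\sum_{j<K}F_j$,
$$S=\delta\,\mathbb E|\ell^\star-\ell|=2\delta\,\mathbb E\sum_{j<K}F_j(1-F_j)=2\delta\,\mathbb E[\mathcal Vm].$$
We have $\partial_k(p_k+p_{k+1})=F_k(p_k+p_{k+1})-p_k$, so integration by parts against $f_U$ gives
$$S=2\sum_{k<K}\mathbb E\Big[m\Big((p_k+p_{k+1})U_k-\frac\delta2(p_{k+1}-p_k)\Big)\Big].$$

Now $p_{k+1}-p_k=(p_k+p_{k+1})\tanh(U_k/2)$. Define
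$$\chi(u)=u-(2+\delta/2)\tanh(u/2).$$
The factor multiplying $m$ is then $2(p_{k+1}-p_k)+(p_k+p_{k+1})\chi(U_k)$, and its first part telescopes. Let $\mathbb E_k$ denote expectation given $\ell=k$, and let $\mathbb E^{(k)}=(\mathbb E_k+\mathbb E_{k+1})/2$. Using $\mathbb E[p_kg(U)]=\mathbb E_k[g(U)]/K$, we obtain
$$S=\frac4K\big(\mathbb E_Km-\mathbb E_1m\big)+\frac4K\sum_{k<K}\mathbb E^{(k)}[m\,\chi(U_k)].\tag{9}$$

**Three constants.** Let
$$Z(a)=\int_0^\infty e^{B_s-as/2}ds,\qquad \kappa=\frac{\int_0^\infty s\,e^{Y_s}ds}{\int_0^\infty e^{Y_s}ds}=-2\,\partial_a\log Z(a)\big|_{a=1}.$$
Let $(\bar Z,\bar\kappa)$ be an independent copy, let $L=\log(\bar Z(1)/Z(1))$, and let $\sigma(x)=1/(1+e^{-x})$. We claim that
$$\mathbb E\kappa=\frac{\pi^2}3,\qquad \mathbb E\frac1{Z(1)+\bar Z(1)}=\frac16,\qquad \mathbb E\big[(\kappa+\bar\kappa)\,\sigma'''(L)\big]=-\frac16 .\tag{10}$$

By Dufresne (1990), $2/Z(a)$ has the $\mathrm{Gamma}(a,1)$ law for every $a>0$. Hence $\mathbb E\log Z(a)=\log2-\Gamma'(a)/\Gamma(a)$, whose derivative at $1$ is $-\pi^2/6$. This gives the first constant. The second is $\frac12\mathbb E[E_1E_2/(E_1+E_2)]=1/6$, where $E_1,E_2$ are independent standard exponentials.

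For the third, $\sigma(\log(\bar Z(a)/Z(1)))$ has the $\mathrm{Beta}(1,a)$ law, and $\sigma''=\sigma(1-\sigma)(1-2\sigma)$. Therefore
$$\mathbb E\,\sigma''\Big(\log\frac{\bar Z(a)}{Z(1)}\Big)=\frac{a(a-1)}{(a+1)(a+2)(a+3)} .$$
Differentiating at $a=1$ gives $\mathbb E[\bar\kappa\,\sigma'''(L)]=-1/12$. Since $\sigma'''$ is even, the same holds with $\kappa$. Both differentiations under the expectation are valid because $\log Z(a)$ is convex in $a$ and integrable, and $\sigma''$ is Lipschitz.

**Proof of (a).** Let $b=\mathbb E_1s^\star$. By symmetry, $\mathbb E_1m=1+b/\delta$ and $\mathbb E_Km=K-b/\delta$. By the remark after Eq. 6, $b\to\mathbb E\kappa$. The first term of Eq. 9 is thus
$$4-\frac{4\delta+8b}{K\delta}=4-\frac{8\pi^2/3+o(1)}{K\delta}.$$

We turn to the second term. Under $\mathbb E^{(k)}$, the increment $U_k$ is independent of the others, and its law is the equal mixture of $\mathcal N(\pm\delta/2,\delta)$. Multiplying the mixture density by $\tanh(u/2)$ gives half the difference of the two Gaussian densities. So, for odd $j$ and $U_+\sim\mathcal N(\delta/2,\delta)$,
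$$\mathbb E^{(k)}[U_k^j\chi(U_k)]=\mathbb EU_+^{j+1}-(2+\delta/2)\,\mathbb EU_+^j .$$
This equals $0$ for $j=1$ and $\delta^3/2$ for $j=3$. For even $j$ the left side vanishes by symmetry. Moreover, $|\chi(u)|\le|u|^3/12+\delta|u|/4$, so $\mathbb E^{(k)}|U_k^4\chi(U_k)|=O(\delta^{7/2})$.

Let $m_k^-$ and $m_k^+$ be the means of $(p_j)$ conditioned on $j\le k$ and on $j>k$. Set
$$D_k=\delta(m_k^+-m_k^-),\qquad L_k=\log\frac{\sum_{j>k}e^{T_j-T_{k+1}}}{\sum_{j\le k}e^{T_j-T_k}} .$$
None of these quantities depends on $U_k$, and
$$m=m_k^-+\delta^{-1}D_k\,\sigma(L_k+U_k).$$
Under $\mathbb E^{(k)}$, the sequences $(T_{k-i}-T_k)_{i\ge0}$ and $(T_{k+1+i}-T_{k+1})_{i\ge0}$ are initial segments of independent copies of $(Y_{i\delta})_{i\ge0}$. By Lemma 3, $D_k$ is therefore bounded in $L^2$, uniformly in $k$, $K$ and $\delta\le1$. Since $\sigma$ has a bounded fourth derivative, Taylor's formula in $U_k$ gives
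$$\mathbb E^{(k)}[m\,\chi(U_k)]=\frac{\delta^2}{12}\,\mathbb E^{(k)}[D_k\,\sigma'''(L_k)]+O(\delta^{5/2}).$$

For all but a vanishing fraction of the indices $k$, both $k\delta$ and $(K-k)\delta$ tend to infinity. Along such indices, $(D_k,L_k)$ converges in law to $(\kappa+\bar\kappa,L)$. By Eq. 10, the second term of Eq. 9 is $-(1+o(1))\delta^2/18$. This proves the expansion of $S$.

Finally, $\rho/\delta=\mathbb E[(\delta\sum_{s\in\Lambda}e^{Y_s})^{-1}]$. For $\delta\le1$ and $K\delta\ge4$, the integrand is at most $\exp\sup_{|s|\le1}|Y_s|$, which is integrable. By dominated convergence and Eq. 10, $\rho/\delta\to1/6$.

**Proof of (b).** By (a), there are $\delta_0,t_0,c>0$ such that $4-S\ge c(\delta^2+1/(K\delta))$ whenever $\delta\le\delta_0$ and $K\delta\ge t_0$. For arbitrary $(K,\delta)$, apply Eq. 7 with $n=\lceil\delta/\delta_0\rceil$ and $n'=\lceil t_0/(K\delta)\rceil$. This gives
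$$4-S(K,\delta)\ge\frac c4\Big((\delta\wedge\delta_0)^2+\frac1{K\delta\vee t_0}\Big).\tag{11}$$

Taking $\delta=K^{-1/3}$ in (a) shows that $S(K,\delta_K)\to4$. By Eq. 11, $\delta_K\to0$ and $K\delta_K\to\infty$, so (a) applies to $\delta_K$. With $\delta=xK^{-1/3}$, the loss in (a) is
$$K^{-2/3}\Big(\frac{x^2}{18}+\frac{8\pi^2}{3x}\Big).$$
The bracket diverges at $0$ and at $\infty$. Its unique minimum is at $x^3=24\pi^2$, where it equals $x^2/6$. Together with $\rho\sim\delta/6$, this proves (b).

**Proof of (c).** By Eq. 6,
$$\mathrm{ESS}\le e^{4\Theta}\,\frac{\big(\sum_{s\in\Lambda}e^{-|s|/4}\big)^2}{\sum_{s\in\Lambda}e^{-3|s|/2}}\le Ce^{4\Theta}(1+1/\delta),$$
because both sums are of order $K\wedge(1+1/\delta)$. Also $\mathrm{ESS}\le K$. If $K\to\infty$ and $K\delta\to\infty$ along a subsequence, then $\mathbb E[\mathrm{ESS}]/K\to0$ by dominated convergence. Under the hypothesis of (c), $K\delta$ is therefore bounded, and Eq. 11 gives $\limsup S<4$. ∎
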